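\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\Z{{\mathbb Z}}
\def\CN{{\mathcal N}}
\def\tv{d_{\mathrm{TV}}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Singular Values of Gaussian Elliptic Matrices]{Singular Values of Gaussian Elliptic Matrices:\\ Contiguity and a Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the singular values of a real or complex Gaussian elliptic matrix reveal its parameter $\gamma$. For fixed $|\gamma|<1$ they do not: their joint law is mutually contiguous with the Ginibre one. We find the limiting likelihood ratio and show that its second moment increases with the dimension to an explicit Euler product. For $k$ independent matrices observed up to common left and right rotations, contiguity holds exactly when $\gamma_1^2+\dots+\gamma_k^2<1$. As an application, if all $|\gamma_i|<1$ and $\sum_i(1-\gamma_i^2)>1$, the product of the $k$ matrices is mutually contiguous with a product of Ginibre matrices.
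\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Elliptic random matrices}

Girko's elliptic ensemble \cite{Gi} deforms the Ginibre ensemble by correlating each entry with its mirror image. We write $(\F,\beta,K_N)=(\C,2,U(N))$ in the complex case and $(\R,1,O(N))$ in the real case. We view $M_N(\F)$ as a real Euclidean space with inner product $\beta N\operatorname{Re}\Tr(MM'^*)$. The map $T:M\mapsto M^*$ is a symmetric involution of this space.

\begin{definition}
A \emph{normalized Gaussian elliptic matrix} with parameter $\gamma\in[-1,1]$ is a centered Gaussian vector $X$ in $M_N(\F)$ with covariance $I+\gamma T$.
\end{definition}

Thus $\E|X_{ij}|^2=1/N$ and $\E X_{ij}X_{ji}=\gamma/N$ for $i\ne j$. The value $\gamma=0$ gives the Ginibre ensemble, and $\gamma=1$ gives the GUE or the GOE. The law of $X$ is invariant under $X\mapsto X^*$ and under conjugation by $K_N$.

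\subsection{Singular values of the elliptic model}

The eigenvalues of $X$ fill an ellipse with semi-axes $1\pm\gamma$ \cite{Gi,NO}, so one large sample of them determines $\gamma$. The singular values behave differently. A non-crossing pair partition of an alternating word only pairs $X$ with $X^*$, so the moment formula of \cite{AB} gives the quarter-circle law for every $\gamma$; see also \cite{BP}. Their joint law does depend on $\gamma$, and in the complex case Kanazawa and Kieburg \cite{KK} identified it as a Pfaffian point process. Using a spoke-arc decomposition of annular pair partitions, Wu and Yin showed that $\gamma$ survives in the global fluctuations.

\begin{theorem}[Wu--Yin \cite{WY}]
For $p,q\ge1$,
\begin{equation}\label{eq:WY}
\lim_{N\to\infty}\cov\big(\Tr(XX^*)^p,\Tr(XX^*)^q\big)=\frac2\beta\sum_{a=1}^{\min\{p,q\}}a(1+\gamma^{2a})\binom{2p}{p-a}\binom{2q}{q-a}.
\end{equation}
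\end{theorem}

The $a$-th term comes from diagrams with $2a$ spokes. Ellipticity multiplies it by $1+\gamma^{2a}$, and these corrections are square summable when $|\gamma|<1$. This suggests the following question.
\begin{quote}
Can $|\gamma|$ be recovered from all $N$ singular values of one sample? Do they carry any information about $\gamma$ beyond the global fluctuations?
\end{quote}
Formula \eqref{eq:WY} cannot decide this, since it does not control gaps, extreme values or statistics of growing degree. We show that both answers are negative for $|\gamma|<1$, and that a phase transition appears as soon as there are two matrices.

\subsection{Main results}

Let $X_1,\dots,X_k$ be independent normalized Gaussian elliptic matrices with parameters $\gamma=(\gamma_1,\dots,\gamma_k)\in[-1,1]^k$. Let $U,V\in K_N$ be Haar distributed, independent of each other and of the $X_i$. Denote by $\P_\gamma=\P_\gamma^N$ the law of
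\[
(UX_1V^*,\dots,UX_kV^*).
\]
Then $\P_0$ is the law of $k$ independent Ginibre matrices. For $k=1$, observing a sample of $\P_\gamma$ is equivalent to observing the singular values of $X_1$. Put
\[
\|\gamma\|^2=\sum_{i=1}^k\gamma_i^2,\qquad \sigma_a=\sum_{i=1}^k\gamma_i^{2a}\le\|\gamma\|^{2a}.
\]

\noindent\textbf{Convention.} The number $k$ and the parameters are fixed as $N\to\infty$. Unless a case is specified, statements hold in both the complex and the real case. Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have vanishing probability under both.

\begin{theorem}\label{thm:threshold}
Let $\gamma,\gamma'\in[-1,1]^k$ be distinct. In the complex case assume also that $\gamma'\ne-\gamma$.
\begin{enumerate}[\rm(1)]
\item If $\|\gamma\|<1$ and $\|\gamma'\|<1$, then $\P_\gamma$ and $\P_{\gamma'}$ are mutually contiguous.
\item Otherwise, $\tv(\P_\gamma,\P_{\gamma'})\to1$.
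\end{enumerate}
\end{theorem}

The excluded case is trivial: multiplication by $\sqrt{-1}$ shows that $\P_{-\gamma}=\P_\gamma$ over $\C$. For $k=1$, the theorem says that no function of the singular values estimates $|\gamma|\in[0,1)$ consistently. It also says that every property of the Ginibre singular values that holds with probability tending to one, at any scale, holds for all $|\gamma|<1$. For $k=2$ and $\gamma_1=\gamma_2=0.8$, neither set of singular values can be told from a Ginibre one with vanishing error, but the jointly rotated pair can.

Below the threshold the comparison is quantitative in every dimension. Let $L_N=d\P_\gamma/d\P_0$.

\begin{theorem}\label{thm:euler}
Let $\|\gamma\|<1$. Then $\E_0L_N^2$ is nondecreasing in $N$ and converges to the following finite limit $Z_\beta(\sigma)$.
\begin{itemize}
\item Complex case:
\begin{equation}\label{eq:Z2}
Z_2(\sigma)=\prod_{a\ge1}(1-\sigma_a^2)^{-1/2}.
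\end{equation}
\item Real case:
\begin{equation}\label{eq:Z1}
Z_1(\sigma)=\prod_{a\ge1}(1-\sigma_a)^{-1/2}\cdot\exp\Big(\sum_{a\ \mathrm{even}}\frac{\sigma_a}{2a(1-\sigma_a)}\Big).
\end{equation}
\end{itemize}
In particular, $\P_\gamma(E)\le\sqrt{Z_\beta(\sigma)\,\P_0(E)}$ for every $N$ and every event $E$.
\end{theorem}

For one complex matrix the limit is $\prod_a(1-\gamma^{4a})^{-1/2}$. At $\gamma=1/2$ this is less than $1.04$. Since $\tv(\P_\gamma,\P_0)\le\frac12\sqrt{\E_0L_N^2-1}$, the singular values are then within total variation distance $0.1$ of the Ginibre ones for all $N$.

Next we identify the information that remains. Let $C_a$ be the monic Chebyshev polynomial defined by $C_a(z+z^{-1})=z^a+z^{-a}$. For $k=1$, set
\[
t_a^N=\sqrt{\frac\beta{2a}}\,\Big(\Tr C_a(XX^*-2)-\E_0\Tr C_a(XX^*-2)\Big).
\]

\begin{theorem}\label{thm:LR}
Let $k=1$ and $|\gamma|<1$. Let $m_a=\gamma^a/\sqrt{2a}$ if $\beta=1$ and $a$ is odd, and $m_a=0$ otherwise. Put
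\[
\Lambda_a(x)=\frac1{\sqrt{1+\gamma^{2a}}}\exp\Big(\frac{x^2}2-\frac{(x-m_a)^2}{2(1+\gamma^{2a})}\Big).
\]
Then, for every $\varepsilon>0$,
\[
\lim_{A\to\infty}\limsup_{N\to\infty}\P_0\Big(\Big|L_N-\prod_{a\le A}\Lambda_a(t_a^N)\Big|>\varepsilon\Big)=0.
\]
Under $\P_0$, $L_N$ converges in law to $\Lambda=\prod_{a\ge1}\Lambda_a(\xi_a)$, where the $\xi_a$ are independent standard normal variables. Moreover, $\tv(\P_\gamma,\P_0)\to\frac12\E|\Lambda-1|$.
\end{theorem}

In this sense the global fluctuations are asymptotically sufficient for $\gamma$. Proposition \ref{prop:LR} gives the version for any $k$.

As an application we consider products. For $k\ge2$, the limiting eigenvalue distribution of $X_1\cdots X_k$ does not depend on the $\gamma_i$. This was found by Burda, Janik and Waclaw \cite{BJW}. O'Rourke, Renfrew, Soshnikov and Vu \cite{ORSV} proved it for general real entries with $|\gamma_i|<1$, and noted that the limiting operator is $R$-diagonal. We compare the laws of the product matrices themselves.

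\begin{theorem}\label{thm:product}
Let $k\ge2$ and $|\gamma_i|<1$ for all $i$, and assume that
\begin{equation}\label{eq:cond}
\sum_{i=1}^k(1-\gamma_i^2)>1.
\end{equation}
Then the law of $M=X_1\cdots X_k$ is mutually contiguous with that of a product of $k$ independent Ginibre matrices. If in addition $k\ge3$, the total variation distance between the laws of $M$ and $UM$ tends to $0$, where $U\in K_N$ is Haar distributed and independent of $M$.
\end{theorem}

For equal parameters, \eqref{eq:cond} reads $\gamma_i^2<1-1/k$. We do not claim that this condition is optimal. The theorem reaches statistics that the limiting eigenvalue distribution does not see.

\begin{corollary}\label{cor:real}
In the real case, under the assumptions of Theorem \ref{thm:product}, let $N_\R$ be the number of real eigenvalues of $X_1\cdots X_k$. Then $N^{-1/4}\big(N_\R-\sqrt{2kN/\pi}\big)$ is tight along even $N$.
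\end{corollary}

Our general strategy is borrowed. Computing a second moment from two copies of a hidden variable is the method of Ingster and Suslina \cite{IS}, applied to hidden permutations in \cite{WXY,EH}. Identifying a likelihood ratio by matching second moments is the small subgraph conditioning method of Robinson and Wormald, in the form due to Janson \cite{J95}. Likelihood ratios governed by linear spectral statistics are known for low-rank signals \cite{OMH,BM}. The use of Wick and Chebyshev polynomials to diagonalize fluctuations is also well established \cite{MS,KMS}.

Here the perturbation has full rank and the hidden variable is a whole rotation. The main point is that $\E_0L_N^2$ is a Haar integral with a Schur-positive expansion whose coefficients do not depend on $N$, and that its limit agrees exactly with a sum over colored spoke diagrams. To our knowledge, the laws above have not been compared in total variation before.

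\subsection{Organization of the paper}
Section \ref{sec:prelim} collects the standard facts that we use. Section \ref{sec:spoke} proves a central limit theorem by means of spoke diagrams and computes the two second moments. Section \ref{sec:proofs} deduces the main results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Some combinatorics}

We follow \cite{Ma}. For an integer partition $\lambda$, let $|\lambda|$ be its size and $\ell(\lambda)$ its length. Put $z_\lambda=\prod_aa^{n_a}n_a!$, where $n_a$ is the multiplicity of the part $a$. Under the Hall inner product, the Schur functions $s_\lambda$ are orthonormal and the power sums satisfy $\langle p_\lambda,p_\mu\rangle=z_\lambda\delta_{\lambda\mu}$. Also $p_\mu=\sum_\lambda\chi^\lambda(\mu)s_\lambda$, where $\chi^\lambda$ are the integer-valued characters of the symmetric group. A product of Schur functions is a nonnegative combination of Schur functions.

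Regard pair partitions of $[2n]$ as permutations, and fix one of them, $\pi_0$. For any other, $\pi$, the cycle type of $\pi\pi_0$ has the form $\mu\cup\mu$ with $|\mu|=n$. By \cite[Chapter VII.2]{Ma},
\begin{equation}\label{eq:match}
\#\{\pi:\ \pi\pi_0\text{ has cycle type }\mu\cup\mu\}=\frac{2^nn!}{2^{\ell(\mu)}z_\mu}.
\end{equation}

Let $W\in K_N$ be Haar distributed. We evaluate symmetric functions at its eigenvalues, so $p_a(W)=\Tr W^a$. We have $s_\lambda(W)=0$ if $\ell(\lambda)>N$. The remaining $s_\lambda$ are orthonormal on $U(N)$. On $O(N)$ they have mean $1$ if $\lambda$ is \emph{even}, meaning that all its parts are even, and mean $0$ otherwise \cite[Chapter VII.3]{Ma}.

\begin{lemma}[Diaconis--Shahshahani \cite{DS}]\label{lem:DS}
On $U(N)$, the joint moments of the $\Tr W^a$ and their conjugates converge to those of $\sqrt a\,g_a$, where the $g_a$ are independent standard complex normal variables. On $O(N)$, they converge to those of $\sqrt a\,g_a+\mathbf 1_{a\ \mathrm{even}}$, where the $g_a$ are independent standard real normal variables.
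\end{lemma}

We also need the crude bound
\begin{equation}\label{eq:crude}
\E|\Tr W^a|^2\le2a^2\qquad\text{for all $a$ and $N$}.
\end{equation}
On $U(N)$ the left side is at most $\langle p_a,p_a\rangle=a$. On $O(N)$ it is at most $\sum_\lambda|\chi^\lambda(a,a)|\le\sum_\lambda\chi^\lambda(a,a)^2=2a^2$.

\subsection{Contiguity and Gaussian measures}

We use Le Cam's first lemma \cite[Lemma 6.4]{vdV} in the following form. If $dP_N/dQ_N$ converges in law under $Q_N$ to an almost surely positive variable of mean one, then $P_N$ and $Q_N$ are mutually contiguous. Mutual contiguity is transitive, passes to images under measurable maps, and preserves tightness.

\begin{lemma}\label{lem:gauss}
Let $B,B'$ be symmetric operators of norm at most $1$ on a Euclidean space. When $\|B\|<1$, let $\ell_{m,B}$ be the density of $\CN(m,I+B)$ with respect to $\CN(0,I)$. If $\|B\|,\|B'\|<1$, then under $\CN(0,I)$,
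\begin{align}
\E\,\ell_{0,B}\ell_{0,B'}&=\det(I-BB')^{-1/2},\label{eq:overlap}\\
\E\,\ell_{m,B}^2&=\det(I-B^2)^{-1/2}\exp\langle m,(I-B)^{-1}m\rangle.\label{eq:square}
\end{align}
If $B$ and $B'$ commute, with norm $1$ allowed, then
\begin{equation}\label{eq:hell}
1-\tv\big(\CN(m,I+B),\CN(m',I+B')\big)\le\exp\Big(-\frac{\Tr(B-B')^2+\|m-m'\|^2}{64}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The operator $Q=(I+B)^{-1}+(I+B')^{-1}-I$ is positive definite, and $(I+B)Q(I+B')=I-BB'$. Gaussian integration gives \eqref{eq:overlap}. In an eigenbasis of $B$, \eqref{eq:square} is a product of one-dimensional Gaussian integrals.

The left side of \eqref{eq:hell} is at most the Hellinger affinity, which factorizes in a common eigenbasis. For variances $v,v'\in(0,2]$ and means differing by $\delta$, the one-dimensional affinity is
\[
\Big(1-\frac{(v-v')^2}{(v+v')^2}\Big)^{1/4}e^{-\delta^2/(4(v+v'))}\le e^{-((v-v')^2+\delta^2)/64}.
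\]
If $vv'=0$, the affinity vanishes unless the two laws coincide, so the same bound holds.
\end{proof}

\section{Spoke diagrams and second moments}\label{sec:spoke}

\subsection{Wick traces}

We choose statistics whose leading diagrams have spokes but no planar arcs. For linear functions $y_1,\dots,y_n$ of the matrix entries and their conjugates, the \emph{Wick product} relative to the Ginibre law is
\[
{:}y_1\cdots y_n{:}\;=\sum_\nu(-1)^{|\nu|}\prod_{\{t,u\}\in\nu}\E_0[y_ty_u]\prod_{t\text{ unpaired}}y_t,
\]
where $\nu$ runs over partial pairings of $[n]$. It is the projection of $y_1\cdots y_n$ in $L^2(\P_0)$ onto the orthogonal complement of the polynomials of degree less than $n$ \cite[Chapter 3]{J97}.

\begin{definition}
For a color word $w\in[k]^{2a}$, the \emph{Wick trace} is
\[
f_w={:}\Tr\big(X_{w_1}X_{w_2}^*\cdots X_{w_{2a-1}}X_{w_{2a}}^*\big){:}\,.
\]
For a word $u$ of any length, we write $\gamma_u=\prod_t\gamma_{u_t}$.
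\end{definition}

The maps $(X_i)\mapsto(UX_iV^*)$ preserve $\P_0$, degrees and alternating traces. Hence they preserve $f_w$. Reversing $w$ replaces $f_w$ by its complex conjugate.

On functions $h:[k]^{2a}\to\F$, define
\[
Rh(w)=h(w_2,\dots,w_{2a},w_1),\quad Jh(w)=\overline{h(w_{2a},\dots,w_1)},\quad Dh(w)=\gamma_wh(w).
\]
The space
\[
H_a=\{h:\ R^2h=h,\ Jh=h\},\qquad\langle h,h'\rangle=\sum_wh(w)\overline{h'(w)},
\]
is a real Euclidean space. The operators $R$ and $D$ preserve it, and their restrictions $R_a,D_a$ are symmetric, commute, and satisfy $R_a^2=I$. For $h\in H_a$ the sum $\sum_wh(w)f_w$ is real. We may therefore define a random vector $\xi_a^N\in H_a$ by
\[
\langle\xi_a^N,h\rangle=\sqrt{\frac\beta{2a}}\sum_wh(w)f_w.
\]
Finally, define $m_a\in H_a$ by
\[
m_a(w)=\begin{cases}\gamma_u/\sqrt{2a},&\text{if $\beta=1$, $a$ is odd and $w=uu$ with $u\in[k]^a$},\\0,&\text{otherwise}.\end{cases}
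\]
It satisfies $R_am_a=m_a$. For $k=1$ we have $H_a=\R$, $R_a=1$ and $D_a=\gamma^{2a}$, and $m_a$ is the number in Theorem \ref{thm:LR}.

\begin{proposition}\label{prop:clt}
Let $\gamma\in[-1,1]^k$ and $A\ge1$. Under $\P_\gamma$, the vectors $\xi_1^N,\dots,\xi_A^N$ converge jointly, in moments and in law, to independent vectors with laws $\CN(m_a,I+D_aR_a)$.
\end{proposition}

The covariance is a diagonalized form of the multi-color formula in \cite{WY}. We give a direct proof, which also yields the means.

\begin{proof}
\emph{Step 1: Expansion.} Fix words $w^1,\dots,w^r$ of total length $2n$. By invariance, we may compute $\E_\gamma[f_{w^1}\cdots f_{w^r}]$ with $U=V=I$.

Draw a word $w$ of length $2a$ as a polygon with vertices and edges labeled by $\Z_{2a}$. Edge $t$ joins vertices $t$ and $t+1$ and has color $w_t$. Its type is $1$ if $t$ is odd and $*$ if $t$ is even. Each vertex carries a summation index. If the odd and even endpoints of edge $t$ carry $i$ and $j$, the edge stands for $(X_{w_t})_{ij}$ or for its conjugate, according to its type. Edges of different colors are independent. The covariance of two edges of color $c$ is the sum of the following terms.
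\begin{itemize}
\item[(G)] Weight $1/N$, with endpoints of equal parity identified. In the complex case this term is present only if the types differ.
\item[(E)] Weight $\gamma_c/N$, with endpoints of opposite parity identified. In the complex case this term is present only if the types agree.
\end{itemize}
Term (G) is the covariance under $\P_0$. Insert the definition of the Wick product and apply Wick's formula. The subtracted terms cancel (G) for pairs inside one polygon. The moment is thus a sum over color-respecting pair partitions of the edges, with each pair labeled (G) or (E), and with no (G) pair inside a polygon. Such a diagram contributes $N^{v-n}$ times its factors $\gamma_c$, where $v$ is the number of classes of identified vertices.

\emph{Step 2: The leading order.} An (E) pair identifies vertices of opposite parity, and a (G) pair identifies vertices of different polygons. So every class contains at least two of the $2n$ vertices, and $v\le n$.

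Suppose that $v=n$. Then the classes are pairs. Together with the pairing of the edges, they define an involutive automorphism $\phi$ of the disjoint union of the polygons, with no fixed vertex or edge. Conversely, any such $\phi$ that obeys the rules on colors and labels determines a unique diagram with $v=n$.

The map $\phi$ preserves some polygons and exchanges the others in pairs, and its weight factorizes accordingly. Therefore
\begin{equation}\label{eq:isserlis}
\lim_{N\to\infty}\E_\gamma[f_{w^1}\cdots f_{w^r}]=\sum_\nu\prod_{\{i,j\}\in\nu}\kappa(w^i,w^j)\prod_{i\text{ unpaired}}\mu(w^i),
\end{equation}
where $\nu$ runs over partial pairings of $[r]$. Here $\mu(w)$ is the total weight of the admissible involutions of one polygon. Likewise, $\kappa(w,w')$ is the total weight of the admissible isomorphisms between two polygons, and it vanishes if their lengths differ.

\emph{Step 3: The weights.} There are $4a$ isomorphisms between two $2a$-gons. For each $j\in\Z_{2a}$ there is the rotation by $j$, and there is the reflection sending vertex $t$ to $j-t$ and edge $t$ to $j-1-t$. In both cases all pairs are (G) if $j$ is even, and all are (E) if $j$ is odd. In the complex case the rule on types admits exactly the reflections. In the real case it admits the rotations too.

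Let $h,h'\in H_a$, and sum against $h(w)h'(w')$. Since $R^2h'=h'=Jh'$, an admitted isomorphism contributes $\langle h,h'\rangle$ if $j$ is even and $\langle h,D_aR_ah'\rangle$ if $j$ is odd. Hence
\[
\sum_{w,w'}h(w)h'(w')\kappa(w,w')=\frac{2a}\beta\langle h,(I+D_aR_a)h'\rangle.
\]

An involution of a single polygon can use only (E), so $j$ is odd. A reflection with odd $j$ fixes an edge and is excluded. What remains is the rotation by $j=a$, for odd $a$ and $\beta=1$. It requires $w=uu$ and has weight $\gamma_u$. Thus $\mu=\sqrt{2a/\beta}\,m_a$.

By multilinearity, \eqref{eq:isserlis} is now the moment formula for the stated Gaussian vectors. Their law is determined by its moments.
\end{proof}

\subsection{The second moment of the Gaussian limit}

For $\|\gamma\|<1$, let $\Lambda_a=\ell_{m_a,D_aR_a}$, a function on $H_a$. Let $\xi_a\in H_a$ be independent standard Gaussian vectors.

Let $\Gamma_a$ be the group of permutations of $\Z_{2a}$ generated by the shift by two and, in the real case only, the reversal. It has order $2a/\beta$. Suppose that $F$ is multiplication by a real function $F(w)$ that is invariant under $\Gamma_a$ and under reversal. Then
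\begin{equation}\label{eq:burnside}
\Tr_{H_a}F=\frac1{|\Gamma_a|}\sum_{g\in\Gamma_a}\ \sum_{w:\,w\circ g=w}F(w).
\end{equation}
Indeed, averaging over $\Gamma_a$ projects onto the $\Gamma_a$-invariant functions. These form $H_a$ in the real case, and its complexification in the complex case.

\begin{proposition}\label{prop:limit2}
If $\|\gamma\|<1$, then $\prod_{a\ge1}\E\Lambda_a(\xi_a)^2=Z_\beta(\sigma)$.
\end{proposition}

\begin{proof}
By \eqref{eq:square}, $R_a^2=I$ and $R_am_a=m_a$, the logarithm of the product equals
\begin{equation}\label{eq:log}
\sum_{a,j\ge1}\frac{\Tr D_a^{2j}}{2j}+\sum_{a\ge1}\sum_{j\ge0}\langle m_a,D_a^jm_a\rangle.
\end{equation}
All terms below are nonnegative, so the sums may be rearranged.

\emph{Complex case.} For each factorization $a=de$, the cyclic group $\Gamma_a$ has $\varphi(e)$ elements of order $e$, where $\varphi$ is Euler's totient function. Each of them has $2d$ cycles of length $e$. By \eqref{eq:burnside},
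\[
\Tr D_a^{2j}=\theta_{a,j}:=\frac1a\sum_{de=a}\varphi(e)\sigma_{je}^{2d}.
\]
Put $n=je$ and use $\sum_{e\mid n}\varphi(e)=n$. This gives
\[
\sum_{a,j\ge1}\frac{\theta_{a,j}}{2j}=\sum_{n,d\ge1}\frac{\sigma_n^{2d}}{2d}=-\frac12\sum_{n\ge1}\log(1-\sigma_n^2).
\]
As $m_a=0$, we obtain \eqref{eq:Z2}.

\emph{Real case.} Now $\Gamma_a$ also contains $a$ reflections, each with $a$ cycles of length two. Thus $\Tr D_a^{2j}=\frac12\theta_{a,j}+\frac12\sigma_{2j}^a$, and the first sum in \eqref{eq:log} is
\[
-\frac14\sum_{n\ge1}\log(1-\sigma_n^2)+\sum_{n\ \mathrm{even}}\frac{\sigma_n}{2n(1-\sigma_n)}.
\]
For odd $a$ we have $\langle m_a,D_a^jm_a\rangle=\sigma_{j+1}^a/(2a)$. So the second sum is $\frac14\sum_n\log\frac{1+\sigma_n}{1-\sigma_n}$. Adding the two gives \eqref{eq:Z1}.
\end{proof}

\subsection{The second moment in finite dimension}

For a sequence $x=(x_a)_{a\ge1}$, define the symmetric function
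\[
\Phi_x=\exp\Big(\sum_{a\ge1}\frac{x_a\,p_a^2}{2a}\Big)=\sum_\lambda b_\lambda(x)s_\lambda.
\]
For $0\le q<1$ and $W\in K_N$ with eigenvalues $u_1,\dots,u_N$, put
\begin{equation}\label{eq:Psi}
\Psi_q(W)=\prod_{i,j=1}^N|1-qu_iu_j|^{-\beta/2}=\exp\Big(\beta\sum_{a\ge1}\frac{q^a\operatorname{Re}\big[(\Tr W^a)^2\big]}{2a}\Big).
\end{equation}
Thus $\Psi_q=|\Phi_x|^\beta$ with $x_a=q^a$.

\begin{lemma}\label{lem:replica}
Let $X$ be one elliptic matrix with $|\gamma|<1$, and let $U,V\in K_N$ be deterministic. The density of $UXV^*$ with respect to the Ginibre law depends only on $S=UV^*$. Denoting it by $\ell_S$, we have
\[
\E_0[\ell_S\ell_{S'}]=\Psi_{\gamma^2}(SS'^*).
\]
\end{lemma}

\begin{proof}
The covariance of $UXV^*$ is $I+\gamma T_S$, where $T_SM=U(U^*MV)^*V^*=SM^*S$. We have $T_ST_{S'}M=(SS'^*)M(S'^*S)$. The matrices $SS'^*$ and $S'^*S$ have the same eigenvalues $u_i$, so this $\F$-linear map has eigenvalues $u_iu_j$. The real determinant of $I-\gamma^2T_ST_{S'}$ is therefore $\prod_{i,j}|1-\gamma^2u_iu_j|^\beta$. Now apply \eqref{eq:overlap}.
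\end{proof}

\begin{proposition}\label{prop:haar}
Assume that $0\le x_a\le r^a$ for all $a$, where $r<1$. For Haar distributed $W\in K_N$,
\begin{equation}\label{eq:schur}
\E|\Phi_x(W)|^\beta=\begin{cases}\displaystyle\sum_{\ell(\lambda)\le N}b_\lambda(x)^2,&\beta=2,\\[14pt]\displaystyle\sum_{\ell(\lambda)\le N,\ \lambda\ \mathrm{even}}b_\lambda(x),&\beta=1.\end{cases}
\end{equation}
As $N\to\infty$, this converges to $Z_\beta(x)<\infty$. In particular, it is bounded in $N$.
\end{proposition}

\begin{proof}
Since $|p_a(W)|\le N$, the series of homogeneous components of $\Phi_x$ converges uniformly on $K_N$. Termwise integration gives \eqref{eq:schur}. Computing the Hall norm in the power sum basis, we find
\begin{equation}\label{eq:hall}
\sum_\lambda b_\lambda(x)^2=\prod_{a\ge1}\sum_{n\ge0}\Big(\frac{x_a}{2a}\Big)^{2n}\frac{a^{2n}(2n)!}{(n!)^2}=\prod_{a\ge1}(1-x_a^2)^{-1/2}.
\end{equation}
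This settles the complex case.

For the real case, take $1<t<1/r$. Applied to the sequence $(t^ax_a)$, formula \eqref{eq:hall} shows that $\sum_\lambda t^{|\lambda|}b_\lambda(x)^2<\infty$. Since $\sum_\lambda t^{-|\lambda|}<\infty$, the Cauchy--Schwarz inequality gives $\sum_\lambda|b_\lambda(x)|<\infty$. Hence \eqref{eq:schur} converges to $\sum_{\lambda\ \mathrm{even}}b_\lambda(x)$.

The part of this sum with $|\lambda|=2n$ is the limiting $O(N)$-mean of the degree $2n$ component of $\Phi_x$. By Lemma \ref{lem:DS}, it equals the mean of that component at $p_a=\sqrt a\,g_a+\mathbf 1_{a\ \mathrm{even}}$. The components are nonnegative at real arguments, so monotone convergence gives
\[
\sum_{\lambda\ \mathrm{even}}b_\lambda(x)=\prod_{a\ge1}\E\exp\Big(\frac{x_a(\sqrt a\,g_a+\mathbf 1_{a\ \mathrm{even}})^2}{2a}\Big)=Z_1(x).\qedhere
\]
\end{proof}

\section{Proof of main results}\label{sec:proofs}

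\subsection{Proof of Theorem \ref{thm:euler}}

The density $L_N$ is the average, over a Haar distributed $S$, of the product of the $k$ densities from Lemma \ref{lem:replica}. Write $L_N^2$ as an average over independent copies $S,S'$. Then $W=SS'^*$ is Haar distributed, and Fubini's theorem gives
\begin{equation}\label{eq:second}
\E_0L_N^2=\E\prod_{i=1}^k\Psi_{\gamma_i^2}(W)=\E|\Phi_\sigma(W)|^\beta.
\end{equation}
Proposition \ref{prop:haar}, with $r=\|\gamma\|^2$, gives the limit.

By \eqref{eq:schur}, monotonicity follows once we show that $b_\lambda(\sigma)\ge0$. The series $\Phi_\sigma$ is a product of $k$ series $\Phi_x$ with $x_a=q^a$ and $q=\gamma_i^2$, so it suffices to treat one of these. Its component of degree $2n$ is $q^n\sum_{|\mu|=n}p_{\mu\cup\mu}/(2^{\ell(\mu)}z_\mu)$. By \eqref{eq:match}, for $|\lambda|=2n$,
\[
b_\lambda(x)=\frac{q^n}{2^nn!}\sum_\pi\chi^\lambda(\pi\pi_0)=q^n\,\frac{(2n-1)!!}{2^nn!}\cdot\frac{\chi^\lambda(\pi_0)^2}{\chi^\lambda(\mathrm{id})}\ge0.
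\]
The second equality holds because the pair partitions form a conjugacy class, whose sum acts as a scalar in each irreducible representation. Finally, the bound on $\P_\gamma(E)$ is the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem \ref{thm:threshold} and Theorem \ref{thm:LR}}

The second moments in Theorem \ref{thm:euler} and Proposition \ref{prop:limit2} agree. We now show that this forces $L_N$ to be asymptotically a function of the Wick traces.

\begin{proposition}\label{prop:LR}
Let $\|\gamma\|<1$. The product $\Lambda=\prod_{a\ge1}\Lambda_a(\xi_a)$ converges almost surely and in $L^2$. It is almost surely positive and has mean one. Under $\P_0$, $L_N$ converges in law to $\Lambda$, and for every $\varepsilon>0$,
\begin{equation}\label{eq:suff}
\lim_{A\to\infty}\limsup_{N\to\infty}\P_0\Big(\Big|L_N-\prod_{a\le A}\Lambda_a(\xi_a^N)\Big|>\varepsilon\Big)=0.
\end{equation}
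\end{proposition}

\begin{proof}
Write $\Lambda^{(A)}(\xi)=\prod_{a\le A}\Lambda_a(\xi_a)$. By Proposition \ref{prop:limit2}, this is an $L^2$-bounded martingale. Its limit satisfies $\E\Lambda=1$ and $\E\Lambda^2=Z_\beta(\sigma)$. Each factor is positive, so $\{\Lambda>0\}$ is a tail event. It has positive probability, hence probability one.

For $K>0$, let $g=\min\{\Lambda^{(A)},K\}$, a bounded continuous function. By Theorem \ref{thm:euler} and Proposition \ref{prop:clt},
\begin{align*}
\E_0\big(L_N-g(\xi^N)\big)^2&=\E_0L_N^2-2\E_\gamma g(\xi^N)+\E_0g(\xi^N)^2\\
&\longrightarrow\E\Lambda^2-2\E[\Lambda g(\xi)]+\E g(\xi)^2=\E\big(\Lambda-g(\xi)\big)^2.
\end{align*}
Moreover, $\limsup_N\P_0(\Lambda^{(A)}(\xi^N)\ge K)\le1/K$, by weak convergence and Markov's inequality. Letting $K\to\infty$, we obtain
\[
\limsup_{N\to\infty}\P_0\big(|L_N-\Lambda^{(A)}(\xi^N)|>\varepsilon\big)\le\varepsilon^{-2}\,\E\big(\Lambda-\Lambda^{(A)}(\xi)\big)^2.
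\]
This proves \eqref{eq:suff}. For each $A$, $\Lambda^{(A)}(\xi^N)$ converges in law to $\Lambda^{(A)}(\xi)$, so $L_N$ converges in law to $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(1) By Proposition \ref{prop:LR} and Le Cam's first lemma, both laws are mutually contiguous with $\P_0$.

(2) We may assume that $x=\|\gamma\|\ge1$ and $y=\|\gamma'\|\le x$. Let $D_a'$ and $m_a'$ correspond to $\gamma'$. Total variation distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. So Proposition \ref{prop:clt} and \eqref{eq:hell} give, for every $A$,
\[
\liminf_{N\to\infty}\tv(\P_\gamma,\P_{\gamma'})\ge1-\exp\Big(-\frac1{64}\sum_{a\le A}\big[\Tr(D_a-D_a')^2+\|m_a-m_a'\|^2\big]\Big).
\]
It suffices to show that the series diverges. Keeping only the identity element in \eqref{eq:burnside}, we get
\[
2a\Tr(D_a-D_a')^2\ge\sum_{w\in[k]^{2a}}(\gamma_w-\gamma_w')^2=x^{4a}+y^{4a}-2(\gamma\cdot\gamma')^{2a}.
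\]
There are three cases.
\begin{itemize}
\item If $y<x$, the right side is at least $(x^{2a}-y^{2a})^2\ge(1-y^2/x^2)^2>0$.
\item If $y=x$ and $\gamma'\ne\pm\gamma$, then $c=\gamma\cdot\gamma'/x^2$ satisfies $|c|<1$. The right side is at least $2(1-c^2)>0$.
\item If $\gamma'=-\gamma$, we are in the real case. Then $\|m_a-m_a'\|^2=2x^{2a}/a\ge2/a$ for odd $a$.
\end{itemize}
In each case the series diverges by comparison with the harmonic series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LR}]
Substituting $x=2+z+z^{-1}$ shows that
\[
x^p=\binom{2p}p+\sum_{a=1}^p\binom{2p}{p-a}C_a(x-2).
\]
This change of basis is unitriangular, so \eqref{eq:WY} at $\gamma=0$ gives $\E_0(t_a^N)^2\to1$. Proposition \ref{prop:clt} gives $\E_0(\xi_a^N)^2\to1$. Since $C_a$ is monic, $t_a^N-\xi_a^N$ is a polynomial of degree less than $2a$ in the entries and their conjugates. It is therefore orthogonal to $\xi_a^N$, and
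\[
\E_0(t_a^N-\xi_a^N)^2=\E_0(t_a^N)^2-\E_0(\xi_a^N)^2\longrightarrow0.
\]
By tightness and the continuity of $\Lambda_a$, we may replace $\xi_a^N$ by $t_a^N$ in Proposition \ref{prop:LR}. Finally, $\tv(\P_\gamma,\P_0)=\frac12\E_0|L_N-1|$ converges to $\frac12\E|\Lambda-1|$, because $L_N$ is bounded in $L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product} and Corollary \ref{cor:real}}

\begin{proof}[Proof of Theorem \ref{thm:product}]
The law of $M$ is invariant under conjugation by $K_N$. For $k=2$, condition \eqref{eq:cond} says that $\|\gamma\|<1$. Apply Theorem \ref{thm:threshold} to the elliptic pair $(X_1,X_2^*)$, and take images under $(Y_1,Y_2)\mapsto Y_1Y_2^*$. The rotated pair is sent to $UX_1X_2U^*$, which proves the claim. From now on let $k\ge3$, and put $q_i=\gamma_i^2$.

\emph{Step 1: Rotations between the factors.} Let $U_1,\dots,U_k$ be independent Haar matrices, independent of the $X_i$ and indexed modulo $k$. Put $Y_i=U_iX_iU_{i+1}^*$. The product $Y_1\cdots Y_k=U_1MU_1^*$ has the law of $M$. Let $\widetilde L_N$ be the density of $(Y_1,\dots,Y_k)$ with respect to $\P_0$.

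Take an independent copy $(U_i')$ of $(U_i)$, and put $V_i=U_i'^*U_i$. The matrix $U_iU_{i+1}^*(U_i'U_{i+1}'^*)^*$ is conjugate to $W_i=V_iV_{i+1}^*$. Lemma \ref{lem:replica} therefore gives
\begin{equation}\label{eq:cycle}
\E_0\widetilde L_N^2=\E\prod_{i=1}^k\Psi_{q_i}(W_i).
\end{equation}
Here $W_1\cdots W_k=I$, and any $k-1$ of the $W_i$ are independent Haar matrices.

\emph{Step 2: Uniform integrability.} By \eqref{eq:cond}, we can choose $0<\theta_i<1-q_i$ with $\sum_i\theta_i=1$. Put $\alpha_i=1/(1-\theta_i)$, so that $\alpha_i>1$ and $\alpha_iq_i<1$. For nonnegative functions $F_i$,
\[
\prod_iF_i(W_i)=\prod_j\Big(\prod_{i\ne j}F_i(W_i)^{\alpha_i}\Big)^{\theta_j}.
\]
H\"older's inequality and the independence just noted give a form of Young's convolution inequality:
\[
\E\prod_iF_i(W_i)\le\prod_i\big(\E F_i(W_i)^{\alpha_i}\big)^{1/\alpha_i}.
\]
Choose $\delta>0$ with $r_i=(1+\delta)\alpha_iq_i<1$ for all $i$, and take $F_i=\Psi_{q_i}^{1+\delta}$. Then $F_i^{\alpha_i}=|\Phi_x|^\beta$ with $x_a=(1+\delta)\alpha_iq_i^a\le r_i^a$. By Proposition \ref{prop:haar}, the product in \eqref{eq:cycle} and each of its factors are bounded in $L^{1+\delta}$, uniformly in $N$.

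\emph{Step 3: Asymptotic independence.} Let $P_1,\dots,P_k$ be fixed polynomials in the $\Tr W^a$ and their conjugates. Expand $P_i=\sum_\rho c_i(\rho)\chi_\rho$ in the irreducible characters of $K_N$, and let $d_\rho=\chi_\rho(I)$. The convolution identity $\chi_\rho*\chi_{\rho'}=\delta_{\rho\rho'}\chi_\rho/d_\rho$ yields
\[
\E\prod_iP_i(W_i)=\sum_\rho d_\rho^{\,2-k}\prod_ic_i(\rho).
\]
The trivial character contributes $\prod_i\E P_i(W_i)$.

The other one-dimensional characters are powers of the determinant. They do not occur in $P_i$ once $N$ exceeds its degree in the entries and their conjugates. Indeed, each monomial then omits some row, and multiplying that row by a suitable phase or sign shows that the monomial is orthogonal to the character.

All remaining characters have $d_\rho\ge N$ for large $N$. Their total contribution is at most $N^{2-k}\prod_i\|P_i\|_{L^2}$ in absolute value. This tends to $0$ by Lemma \ref{lem:DS}, since $k\ge3$.

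Hence the families $(\Tr W_i^a)_{a\ge1}$, $1\le i\le k$, converge in moments to independent copies of the Gaussian family in Lemma \ref{lem:DS}. By \eqref{eq:crude}, the tails of the series in \eqref{eq:Psi} are small in $L^1$, uniformly in $N$. So the variables $\Psi_{q_i}(W_i)$ converge jointly in law to independent limits. Together with Step 2, this gives
\begin{equation}\label{eq:factor}
\E_0\widetilde L_N^2-\prod_{i=1}^k\E\Psi_{q_i}(W_i)\longrightarrow0.
\end{equation}

\emph{Step 4: Comparison of the laws.} Let $\widehat Y_i$ be obtained from $X_i$ by multiplying on both sides by Haar matrices, all $2k$ of them independent. The density $\widehat L_N$ of $(\widehat Y_1,\dots,\widehat Y_k)$ with respect to $\P_0$ is the product of the $k$ one-matrix likelihood ratios. By \eqref{eq:second}, $\E_0\widehat L_N^2=\prod_i\E\Psi_{q_i}(W_i)$.

On the other hand, $\widehat L_N$ is the average of $\widetilde L_N$ over the action of $K_N^{2k}$ by left and right multiplication. This averaging is an orthogonal projection in $L^2(\P_0)$. By \eqref{eq:factor},
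\[
\E_0(\widetilde L_N-\widehat L_N)^2=\E_0\widetilde L_N^2-\E_0\widehat L_N^2\longrightarrow0.
\]
It follows that the laws of $M$ and $\widehat M=\widehat Y_1\cdots\widehat Y_k$ are at total variation distance $o(1)$.

By Proposition \ref{prop:LR} for one matrix, $\widehat L_N$ converges in law under $\P_0$ to a product of independent positive variables of mean one. Thus the law of $\widehat M$, and hence that of $M$, is mutually contiguous with the law of the Ginibre product. Since $U\widehat M$ has the same law as $\widehat M$, the last assertion follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
Consider a product of $k$ real Ginibre matrices with $N$ even. Simm \cite[Theorem 1.1]{Si} proved that $\E N_\R=\sqrt{2kN/\pi}+O(\log N)$. FitzGerald and Simm \cite[Theorem 1.1]{FS} proved that $N^{-1/4}(N_\R-\E N_\R)$ converges in law to a normal variable. The asserted tightness therefore holds for the Ginibre product, and Theorem \ref{thm:product} transfers it to $X_1\cdots X_k$.
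\end{proof}

\end{document}
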